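# A Cutting Plane Algorithm for Bilinear Programs with an Entropy Bound on the Number of Cuts

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A bilinear program maximizes a function that is linear in each of two blocks of variables, each block ranging over its own polytope. Konno [10] adapted Tuy's cut [18] to this problem. His main result (Theorems 3.3 and 3.4 of [10]) is conditional: if the cuts ever exhaust one of the two regions, then the best solution found is ε-optimal. Finite cutting plane methods were later given by Sherali and Shetty [17], by Porembski [13] for concave minimization, and by Rahimian and Mehrotra [14]. To our knowledge, none of these has a bound on the number of cuts that is subexponential in the number of variables.

We obtain such a bound by applying Konno's construction to the slacks of earlier cuts, instead of the nonbasic variables at a local maximum. We make no claim that his unmodified algorithm terminates.

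Every bounded bilinear program can be normalized so that its regions lie in probability simplices with $m$ and $n$ coordinates and its coefficients lie in $[0,1]$. **Throughout, ε is an additive error in this normalization.** Let $D_1,D_2\ge1$ be known bounds on the relative entropy of points of the two regions with respect to fixed distributions. For $m,n\geq 3$ one may always take $D_1=\ln m$ and $D_2=\ln n$. We prove the following.

1. A deterministic cutting plane algorithm, without branching, always stops with an ε-optimal solution after at most $(n+1)^{2D_1/\varepsilon^2}$ cuts (Theorem 3.3).
2. A randomized version needs only $\exp(O(D_1D_2/\varepsilon^2))$ cuts, whatever the numbers of variables and constraints and the rank of the objective. It is correct with probability at least $3/4$. Its running time is a bound of the same form times a polynomial in the input length (Theorem 4.2).
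3. For small ε and $D_1,D_2\ge3$, this exponent is optimal up to a constant factor among methods that justify each cut by a limited number of linear inequalities (Theorem 5.2). These include Konno's cuts on both regions with his iterative improvement. The hard examples have many constraints.

Outside the cutting plane literature, running times of the form $n^{O(\ln m/\varepsilon^2)}$ are known from enumeration of sparse vectors [3, 4, 6, 11] and, for free games, from [1, 5]. The first result matches this order. The second is never of worse order in the exponent, and improves on it when $D_1D_2=o(\ln m\ln n)$. Dimension-free exponents are known for dense problems over boxes and products of simplices [7, 12], whereas our polytopes are arbitrary apart from the entropy bounds. Conditional lower bounds on running time appear in [1, 8].

Our proofs borrow three ideas: bounding a backward recursion by a martingale, as in online learning [2]; uniform sampling estimates [16]; and counting certificates, as in [15].

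Section 2 sets up the normalization and a martingale inequality. Section 3 derives the cut and proves termination. Section 4 removes the dependence on $n$. Section 5 contains a small example and the worst-case examples.

## 2. Definitions and a Martingale Inequality

Let $\Delta_n$ be the set of probability vectors in $R^n$, and let $e_j$ be the $j$th unit vector. We consider

$$\max\ \phi(x,y)=x^tQy\quad\text{s.t. } x\in X,\ y\in Y, \tag{2.1}$$

where $X\subseteq\Delta_m$ and $Y\subseteq\Delta_n$ are nonempty polytopes and $Q\in[0,1]^{m\times n}$. We fix $0<\varepsilon\le1$.

To bring a general objective $c_1^tx_1+c_2^tx_2+x_1^tCx_2$ with bounded nonnegative variables into this form, choose $r_i>0$ bounding the coordinate sum of $x_i$. Divide $x_i$ by $r_i$ and append a slack coordinate. The matrix entries are then the values of the objective at the pairs $(r_1e_i,r_2e_j)$, with $e_0=0$. Subtract the smallest entry and divide by the range $W$ of the entries; if $W=0$ the objective is constant. An error ε in (2.1) is an error $\varepsilon W$ in the original problem. Note that $W$ can exceed the range of the objective on the feasible set.

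**Definition 2.1.** Let $\mu\in\Delta_m$ and $\nu\in\Delta_n$ be positive, and let $D_1,D_2\ge1$. Put

$$E_1=\Big\{x\in\Delta_m \Bigm| \sum_i x_i\ln\frac{x_i}{\mu_i}\le D_1\Big\},\qquad E_2=\Big\{y\in\Delta_n\Bigm| \sum_j y_j\ln\frac{y_j}{\nu_j}\le D_2\Big\}.$$

The program has *entropy bounds* $D_1,D_2$ if $X\subseteq E_1$ and $Y\subseteq E_2$.

We assume from now on that such data are given. The sets $E_1,E_2$ are compact and convex. Uniform μ always permits $D_1=\max(1,\ln m)$, and constraints $x\le\kappa\mu$ permit $D_1=\max(1,\ln\kappa)$. Statements about running time assume rational data and regions given by linear inequalities.

The function

$$h(u)=\max\{x^tQu\mid x\in X\},\qquad u\in R^n,$$

is subadditive and is evaluated by one linear program. We will need the following standard estimate, with a stopping time.

**Lemma 2.1.** Let $\xi_1,\xi_2,\dots$ be random vectors in $R^m$. Suppose that, given the past, each coordinate of $\xi_k$ has mean zero and lies in an interval of length ω. Let $\tau\geq 1$ be a bounded stopping time and $U=\sum_{k\le\tau}\xi_k$. Then

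$$\mathbb E\max_{x\in E_1}x^tU\le\omega\sqrt{D_1\,\mathbb E\tau/2}.$$

*Proof.* Fix $\eta>0$ and put $u_i=\eta U_i-\eta^2\omega^2\tau/8$. Hoeffding's lemma and optional stopping give $\mathbb Ee^{u_i}\le1$. For $x\in E_1$, concavity of the logarithm gives

$$x^tu-D_1\le\sum_{i:\,x_i>0}x_i\ln\frac{\mu_ie^{u_i}}{x_i}\le\ln\sum_i\mu_ie^{u_i}.$$

The right side does not depend on $x$, and its expectation is at most zero by Jensen's inequality. Hence

$$\mathbb E\max_{x\in E_1}x^tU\le D_1/\eta+\eta\omega^2\,\mathbb E\tau/8.$$

Minimizing over η proves the lemma. ∎

## 3. Cutting Planes

Let $\phi_{max}$ be the value of the best feasible pair found so far. A feasible pair is *improving* if its value exceeds $\phi_{max}+\varepsilon$. An inequality is *valid* if every improving pair satisfies it. A valid inequality stays valid as $\phi_{max}$ increases.

We write $X'$ and $Y'$ for the regions left by the valid cuts made so far. If either is empty, there is no improving pair and the incumbent is ε-optimal.

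**Theorem 3.1.** Let $\lambda\in R^n$ and $Y'\neq\emptyset$. Suppose that the inequalities $x^tQ(\lambda+e_j)\le b_j$, $j=1,\dots,n$, are valid. Then so is

$$x^tQ\lambda\le\max_{y\in Y'}\sum_jy_jb_j-\phi_{max}-\varepsilon. \tag{3.1}$$

*Proof.* Let $(x,y)$ be improving, so that $y\in Y'$. Multiply the $j$th inequality by $y_j$ and add. Since $\sum_jy_j=1$, this gives $x^tQ\lambda+\phi(x,y)\le\sum_jy_jb_j$, which implies (3.1). ∎

To see the relation with Konno's cut, take a large number $b$ and introduce the slacks $s_0=b-x^tQ\lambda$ and $s_j=b_j-x^tQ(\lambda+e_j)$. In these variables,

$$\phi(x,y)=\sum_jy_j(b_j-b)+s_0-\sum_js_jy_j.$$

His intercepts [10, (3.5)] are $\theta_j=\infty$ for $j\ge1$ and

$$\theta_0=\phi_{max}+\varepsilon+b-\max_{y\in Y'}\sum_jy_jb_j.$$

His cut $s_0\ge\theta_0$ is exactly (3.1). The difference is that our slacks need not be independent, and their origin need not be feasible.

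We apply Theorem 3.1 repeatedly, moving λ toward zero. Let Λ be a finite set of nonnegative integer vectors containing $0$. Write $|\lambda|=\sum_j\lambda_j$, and let $\partial\Lambda$ consist of the vectors $\lambda+e_j\notin\Lambda$ with $\lambda\in\Lambda$.

**Algorithm 1 (Cutting Plane Algorithm)**

*Step 0.* Set $X'=X$, $Y'=Y$ and $\phi_{max}=-\infty$. For $\lambda\in\partial\Lambda$ set $b_\lambda=h(\lambda)$.

*Step 1.* Take an unprocessed $\lambda\in\Lambda$ with $|\lambda|$ largest. Find $y^\lambda$ maximizing $\sum_jy_jb_{\lambda+e_j}$ over $Y'$.

*Step 2.* Find $x^\lambda$ maximizing $\phi(x,y^\lambda)$ over the original region $X$. Make $(x^\lambda,y^\lambda)$ the incumbent if it is better than the current one.

*Step 3.* Obtain $b_\lambda$ by rounding $\sum_jy^\lambda_jb_{\lambda+e_j}-\phi_{max}-\varepsilon$ upward to a multiple of $\varepsilon/2$. Add the cut $x^tQ\lambda\le b_\lambda$ to $X'$.

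*Step 3′ (Optional).* Improve the incumbent and add other valid cuts to either region, for instance by one iteration of [10].

*Step 4.* If $X'$ or $Y'$ is empty, stop. Otherwise mark λ as processed and, if unprocessed vectors remain, go to Step 1.

The numbers used in Step 1 are available because of the order of processing. The inequalities $x^tQ\lambda\le b_\lambda$ for $\lambda\in\partial\Lambda$ hold on all of $X$, so every cut is valid by Theorem 3.1 and induction. The last cut reads $0\le b_0$. We now show that $b_0<0$ when Λ is large enough.

**Theorem 3.2.** Let $c$ be a vector of positive integers with $c^ty\le H$ for all $y\in Y$. Let $T>2D_1/\varepsilon^2$ and

$$\Lambda=\{\lambda\in Z_+^n\mid c^t\lambda<HT\}.$$

Then Algorithm 1 stops within $|\Lambda|$ iterations, with an empty region and an ε-optimal incumbent. This holds for every choice among ties and every use of Step 3′, and it requires no entropy bound on $Y$.

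*Proof.* Suppose that the algorithm reaches $\lambda=0$, so that all $b_\lambda$ and $y^\lambda$ are defined. Step 2 ensures $\phi_{max}\ge h(y^\lambda)$ when $b_\lambda$ is computed. Therefore

$$b_\lambda\le\sum_jy^\lambda_jb_{\lambda+e_j}-h(y^\lambda)-\varepsilon/2,\qquad\lambda\in\Lambda. \tag{3.2}$$

For the analysis only, consider a random walk $\lambda(0)=0,\lambda(1),\dots$ that moves from $\lambda\in\Lambda$ to $\lambda+e_j$ with probability $y^\lambda_j$. Let τ be the time at which it enters $\partial\Lambda$, so that $1\le\tau\le\lceil HT\rceil$. Write $y(k)=y^{\lambda(k)}$ for $k<\tau$. We have

$$HT\le\mathbb E\,c^t\lambda(\tau)=\mathbb E\sum_{k<\tau}c^ty(k)\le H\,\mathbb E\tau,$$

and so $\mathbb E\tau\ge T$.

Sum (3.2) along the walk and take expectations. Since $b_{\lambda(\tau)}=h(\lambda(\tau))$ and $h$ is subadditive,

$$b_0\le\mathbb E\Big[h(\lambda(\tau))-\sum_{k<\tau}h(y(k))\Big]-\frac\varepsilon2\mathbb E\tau\le\mathbb E\,h\Big(\lambda(\tau)-\sum_{k<\tau}y(k)\Big)-\frac\varepsilon2\mathbb E\tau.$$

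The vectors $\xi_{k+1}=Q(\lambda(k+1)-\lambda(k)-y(k))$ satisfy the hypothesis of Lemma 2.1 with $\omega=1$. Since $X\subseteq E_1$, we obtain

$$b_0\le\sqrt{D_1\,\mathbb E\tau/2}-\frac\varepsilon2\mathbb E\tau.$$

This is negative because $\mathbb E\tau>2D_1/\varepsilon^2$. The last cut therefore empties $X'$. ∎

**Theorem 3.3.** Let $K=\lfloor2D_1/\varepsilon^2\rfloor$ and $\Lambda=\{\lambda\in Z^n_+\mid|\lambda|\le K\}$. Algorithm 1, with Step 3′ omitted, stops with an ε-optimal solution of (2.1) after at most

$$\binom{n+K}{K}\le(n+1)^{2D_1/\varepsilon^2}$$

cuts. Its running time is polynomial in this number and the input length.

*Proof.* Apply Theorem 3.2 with $c=(1,\dots,1)$, $H=1$ and $T=K+1$. Including the tests for emptiness, the algorithm solves $O(n|\Lambda|)$ linear programs.

It remains to bound the size of their data. Let $R=\max_{\lambda\in\partial\Lambda}|\lambda|$. The numbers in Step 0 are optimal values of linear programs over $X$ and lie in $[0,R]$. Each later $b_\lambda$ is a multiple of $\varepsilon/2$, and lies between $\min_jb_{\lambda+e_j}-2$ and $\max_jb_{\lambda+e_j}$. It therefore lies in $[-2R,R]$, so all these numbers have polynomial length. ∎

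## 4. Cutting Planes from Sampled Columns

The bound of Theorem 3.3 depends on $n$ because each cut uses all columns of $Q$. We replace the columns by a sequence of random samples of increasing size. Larger samples serve the coordinates where $y_j/\nu_j$ is larger. The entropy bound limits how much weight these samples receive, which is the purpose of the vector $c$ in Theorem 3.2.

Put

$$\alpha=\varepsilon/5,\qquad S=\lceil3D_2/\alpha\rceil,\qquad N_0=\lceil1600D_1/\alpha^2\rceil,\qquad N_s=16^sN_0.$$

For $s=1,\dots,S$, draw a list $J_s$ of $N_s$ column indices independently from ν. Let $\tilde Q$ be the matrix of all $N=\sum_{s=1}^SN_s$ sampled columns, with repetitions. Define $c\in Z^N$ by giving weight $s$ to each column from $J_s$.

We use the symmetrization and contraction inequalities [16, Lemmas 26.2 and 26.9] in the following combined form. Let $\mathcal F$ be a uniformly bounded family of real functions on $\{1,\dots,n\}$. Let $j_1,\dots,j_r$ be drawn from ν and let $\sigma_1,\dots,\sigma_r$ be uniform signs, all independent. With $a^+=\max(a,0)$,

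$$\mathbb E\sup_{f\in\mathcal F}\Big[\sum_j\nu_jf(j)^+-\frac1r\sum_{l=1}^rf(j_l)^+\Big]\le\frac2r\,\mathbb E\sup_{f\in\mathcal F}\sum_{l=1}^r\sigma_lf(j_l). \tag{4.1}$$

**Lemma 4.1.** With probability at least $3/4$, for every $y\in E_2$ there is $p\in\Delta_N$ such that

$$c^tp\le3D_2\quad\text{and}\quad|x^t(\tilde Qp-Qy)|\le2\alpha\ \text{ for all }x\in E_1.$$

*Proof.* Let $F=\operatorname{conv}(E_1\cup-E_1)$. For $w\in F$ write $z=Q^tw$. The coordinates of $z$ lie in $[-1,1]$ and differ from one another by at most $1$. Define

$$\delta_s=\sup_{w\in F,\ |v|\le1}\Big[\sum_j\nu_j(z_j-v)^+-\frac1{N_s}\sum_{j\in J_s}(z_j-v)^+\Big].$$

Taking $v=1$ shows that $\delta_s\ge0$.

(i) We first bound these deviations. Let $U=\sum_l\sigma_lQe_{j_l}$, where $j_l$ runs through $J_s$. Since $\mu\in E_1$, both maxima on the right below are at least $-|\mu^tU|$, and so

$$\max_{w\in F}w^tU\le\max_{x\in E_1}x^tU+\max_{x\in E_1}x^t(-U)+|\mu^tU|.$$

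By Lemma 2.1 with $\omega=2$, each of those maxima has expectation at most $\sqrt{2D_1N_s}$. Also $\mathbb E|\mu^tU|$ and $\mathbb E|\sum_l\sigma_l|$ are at most $\sqrt{N_s}$. Thus (4.1) gives

$$\mathbb E\delta_s\le\frac2{N_s}\Big(2\sqrt{2D_1N_s}+2\sqrt{N_s}\Big)\le10\sqrt{D_1/N_s}\le\frac{\alpha}{4}\,4^{-s}.$$

By Markov's inequality, with probability at least $3/4$,

$$\sum_{s=1}^S2^s\delta_s\le\alpha. \tag{4.2}$$

Assume (4.2) from now on.

(ii) Fix $y\in E_2$. Let $s(j)$ be the least integer $s\ge1$ with $y_j\le2^s\nu_j$. For $y_j>0$ we have $s(j)\le1+(\log_2(y_j/\nu_j))^+$. Since $\rho\ln(1/\rho)\le1/e$ for $\rho>0$, the negative terms of the relative entropy sum to at least $-1/e$. Hence

$$\sum_jy_js(j)\le1+\frac{D_2+1/e}{\ln2}\le3D_2.$$

In particular, the indices with $s(j)>S$ carry $y$-mass at most α.

Let $\pi_s$ be the $y$-mass of the indices with $\min(s(j),S)=s$. Let $P_y$ be the set of $p\in\Delta_N$ that put mass $\pi_s$ on the columns from $J_s$, for each $s$. Every $p\in P_y$ satisfies $c^tp\le3D_2$.

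(iii) Fix $w\in F$ and put $v_s=\max_{j\in J_s}z_j$. The sample sum in the definition of $\delta_s$ vanishes at $v=v_s$, so $\sum_j\nu_j(z_j-v_s)^+\le\delta_s$. Therefore

$$\min_{p\in P_y}w^t(Qy-\tilde Qp)=\sum_jy_j\big(z_j-v_{\min(s(j),S)}\big)\le\sum_{s=1}^S2^s\delta_s+\alpha\le2\alpha.$$

Both $F$ and $P_y$ are compact and convex. By the minimax theorem, a single $p\in P_y$ satisfies $w^t(Qy-\tilde Qp)\le2\alpha$ for all $w\in F$. Taking $w=\pm x$ completes the proof. ∎

**Algorithm 2 (Sampled Cutting Plane Algorithm)**

*Step 1.* Draw the lists $J_s$. Let $P$ be the polytope of all $p\in\Delta_N$ with $c^tp\le3D_2$ for which some $y\in Y$ satisfies

$$x^t(\tilde Qp-Qy)\le2\alpha\quad\text{for all }x\in X. \tag{4.3}$$

If $P$ is empty, return any feasible pair.

*Step 2.* Apply Algorithm 1, without Step 3′, to $\max\{x^t\tilde Qp\mid x\in X,\ p\in P\}$. Use tolerance α and

$$\Lambda=\{\lambda\in Z_+^N\mid c^t\lambda<9D_1D_2/\alpha^2\}.$$

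For each incumbent $(x,p)$, record a pair $(x,y)$ with $y\in Y$ satisfying (4.3).

*Step 3.* Return the best recorded pair.

**Theorem 4.2.** Algorithm 2 always stops after at most $\exp(O(D_1D_2/\varepsilon^2))$ cuts and returns a feasible pair. With probability at least $3/4$, all its cuts are valid for (2.1), they exhaust $X$, and the pair is ε-optimal. If a draw from ν counts as one operation, the running time is $\exp(O(D_1D_2/\varepsilon^2))$ times a polynomial in the input length. All implied constants are absolute.

*Proof.* If $P\ne\emptyset$, Theorem 3.2 applies with $H=3D_2$ and $T=3D_1/\alpha^2$. So at most $|\Lambda|$ cuts exhaust $X$. Using $(1-u)^{-1}\le e^{2u}$ for $0\le u\le1/2$, we find

$$|\Lambda|\le32^{HT}\sum_{\lambda\in Z_+^N}32^{-c^t\lambda}=32^{HT}\prod_{s=1}^S(1-32^{-s})^{-N_s}\le32^{HT}e^{2N_0}.$$

This is $\exp(O(D_1D_2/\varepsilon^2))$.

Now assume the event of Lemma 4.1. Each $y\in Y$ then has an approximating vector $p$, and this vector belongs to $P$. In particular $P\neq\emptyset$.

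Consider the cut made at λ. Let $\tilde\phi_{max}$ be the incumbent value of the sampled program at that time, and $\phi_{max}$ the best recorded value in (2.1). By (4.3), $\phi_{max}\ge\tilde\phi_{max}-2\alpha$. The points removed by the cut lie in

$$G=\{x\mid x^t\tilde Q\lambda\ge b_\lambda,\quad x^t\tilde Q(\lambda+e_j)\le b_{\lambda+e_j}\ \ (j=1,\dots,N)\}.$$

For $x\in G\cap E_1$ and $y\in Y$, with $p$ as above,

$$\phi(x,y)\le x^t\tilde Qp+2\alpha\le\sum_jp_jb_{\lambda+e_j}-b_\lambda+2\alpha\le\tilde\phi_{max}+3\alpha\le\phi_{max}+\varepsilon. \tag{4.4}$$

Thus every cut is valid for (2.1), and the returned pair is ε-optimal.

For the running time, write $X=\{x\mid Ax\le a\}$. By duality, (4.3) holds exactly when some $u\ge0$ satisfies $A^tu=\tilde Qp-Qy$ and $a^tu\le2\alpha$. So $P$ is the projection of a linear system of size polynomial in $N$ and the input length. Moreover,

$$N\le2\cdot16^SN_0\le\exp(O(D_1D_2/\varepsilon^2)).$$

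The argument of Theorem 3.3 now gives the stated time. ∎

Taking the best of $r$ independent runs lowers the probability of error to at most $4^{-r}$.

As an illustration, suppose that the constraints include $x_i\le\kappa/m$ and $y_j\le\kappa/n$ with $\kappa\ge3$, together with any others. Then $\exp(O(\ln^2\kappa/\varepsilon^2))$ cuts suffice. For fixed ε, this is a constant when κ is fixed. It remains polynomial in $n$ for κ as large as $\exp(\sqrt{\ln n})$.

## 5. Examples

We first trace Algorithm 1 on a small problem. Let $Q$ be the $2\times2$ identity matrix and

$$X=Y=\{(u,1-u)\mid1/4\le u\le3/4\}.$$

Take $\varepsilon=1/16$ and $\Lambda=\{\lambda\in Z_+^2\mid|\lambda|\le2\}$, which is much smaller than Theorem 3.3 requires. Step 0 gives $b_{(3,0)}=b_{(0,3)}=9/4$ and $b_{(2,1)}=b_{(1,2)}=7/4$. The first iteration, at $\lambda=(2,0)$, finds the optimal value $\phi_{max}=5/8$. The cuts are as follows.

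| λ | $b_\lambda$ | Remaining values of $u$ in $X'$ |
|---|---|---|
| (2,0), (0,2) | 23/16 | [9/32, 23/32] |
| (1,1) | 17/16 | unchanged |
| (1,0), (0,1) | 21/32 | [11/32, 21/32] |
| (0,0) | −1/32 | none |

We next construct examples showing that the exponents above cannot be improved by more than a constant factor. For this we must say how a cut is justified, since otherwise $0\le-1$ is valid as soon as the incumbent is optimal.

**Definition 5.1.** A cut on $X'$ has *order* $q\geq 1$ if the points it removes lie in a polyhedron $G$, defined by at most $q$ linear inequalities, such that

$$\phi(x,y)\le\phi_{max}+\varepsilon\quad\text{for all }x\in G\cap E_1,\ y\in Y'.$$

The order of a cut on $Y'$ is defined symmetrically.

No limit is placed on the work of finding $G$ or checking this condition. Konno's cuts, including the iteratively improved ones, have order $2\max(m,n)+1$: take for $G$ the possibly unbounded simplex that is cut off. The cuts in Step 3 of Algorithm 1 have order $n+1$. By (4.4), those of Algorithm 2 have order $N+1$ on the event of Lemma 4.1.

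**Lemma 5.1.** Let $D_1,D_2\ge3$ and $\varepsilon\le1/10$. There are $n\le m\le e^{D_1+D_2}\varepsilon^{-4}$, a matrix $Q\in\{0,1\}^{m\times n}$, and

$$M\ge\tfrac12\exp\big(D_1D_2/(3200\varepsilon^2)\big)$$

pairs $(x_a,y_a)\in E_1\times E_2$, with μ and ν uniform, such that

$$\phi(x_a,y_a)>\tfrac12+4\varepsilon,\qquad\phi(x_a,y_b)<\tfrac12+3\varepsilon\quad(a\ne b).$$

*Proof.* Put

$$\beta=10\varepsilon,\quad k=\lfloor D_1/(2\beta^2)\rfloor,\quad\kappa=\lfloor e^{D_2}\rfloor,\quad V=e^{D_1/2},$$

and let $n=k\kappa$ and $m=\lceil16(n+1)V/\varepsilon^2\rceil$. The bound on $m$ follows from $D_1\le V$.

Split the columns into $k$ groups of size κ. A *word* is a set containing one column from each group. At most $2^k\kappa^{k/2}$ words share more than $k/2$ columns with a given word. A greedy choice therefore gives a family of words, any two sharing at most $k/2$ columns, of size at least

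$$\kappa^{k/2}2^{-k}\ge\kappa^{k/4}\ge\exp\big(D_1D_2/(3200\varepsilon^2)\big).$$

Here we used $\kappa\ge\max(16,e^{D_2/2})$ and $k\ge D_1/(400\varepsilon^2)$.

Let σ be an $m\times n$ matrix of independent uniform signs, and let $Q_{ij}=(1+\sigma_{ij})/2$. For a word $a$ put

$$w_{ai}=\prod_{j\in a}(1+\beta\sigma_{ij})\ge0.$$

Then $\mathbb Ew_{ai}=1$, $\mathbb Ew_{ai}\sigma_{ij}=\beta1_{j\in a}$ and $\mathbb Ew_{ai}^2=(1+\beta^2)^k\le V$. Call $a$ *good* if

$$\Big|\frac1m\sum_iw_{ai}-1\Big|\le\frac\varepsilon2,\qquad\max_j\Big|\frac1m\sum_iw_{ai}\sigma_{ij}-\beta1_{j\in a}\Big|\le\frac\varepsilon2,\qquad\frac1m\sum_iw_{ai}^2\le4V.$$

By Chebyshev's inequality, the first two conditions fail with total probability at most $4(n+1)V/(m\varepsilon^2)\le1/4$. By Markov's inequality, the third fails with probability at most $1/4$. Fix σ for which at least half of the family is good, and keep only the good words.

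Let $y_a$ be uniform on $a$, so that its relative entropy is $\ln\kappa\le D_2$. Let $x_a\in\Delta_m$ be proportional to $w_a$. By Jensen's inequality, its relative entropy is at most

$$\ln\Big(m\sum_ix_{ai}^2\Big)\le\ln\frac{4V}{0.95^2}\le D_1.$$

Finally, $x_a^t\sigma y_a\ge9.5\varepsilon/1.05>9\varepsilon$, whereas $x_a^t\sigma y_b\le5.5\varepsilon/0.95<6\varepsilon$ for $a\ne b$. Since $\phi(x,y)=(1+x^t\sigma y)/2$, the lemma follows. ∎

**Theorem 5.2.** There are absolute constants $c_0,\varepsilon_0>0$ with the following property. For all $D_1,D_2\ge3$, $\varepsilon\le\varepsilon_0$ and $q\ge1$, there is a program (2.1) with entropy bounds $D_1,D_2$ and with $m,n\le e^{D_1+D_2}\varepsilon^{-4}$ such that every sequence of cuts of order $q$ that empties a region has length at least

$$\frac1q\exp(c_0D_1D_2/\varepsilon^2).$$

The cuts may be made on both regions, in any order.

*Proof.* Take the pairs of Lemma 5.1. For each nonempty proper subset $I$ of their indices, let

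$$X_I=\operatorname{conv}\{x_a\mid a\in I\},\qquad Y_I=\operatorname{conv}\{y_a\mid a\notin I\}.$$

These regions lie in $E_1$ and $E_2$, and the optimal value is below $1/2+3\varepsilon$. Hence, at every stage of any run,

$$\phi(x_a,y_a)>\phi_{max}+\varepsilon\quad\text{for all }a. \tag{5.1}$$

Suppose that each of these $2^M-2$ programs has a sequence of at most $r$ cuts of order $q$, ending when a region first becomes empty. For each cut, record the region on which it is made and the set of indices that it *covers*. This set is $\{a\mid x_a\in G\}$ for a cut on $X'$, and $\{a\mid y_a\in G\}$ for a cut on $Y'$.

We claim that the record determines $I$. Suppose that the first cut covering $a$ is on $X'$. If $a\notin I$, then $y_a$ is still in $Y'$, since a cut removing it would have covered $a$. Definition 5.1 then contradicts (5.1), so $a\in I$. In the same way, if the first cut covering $a$ is on $Y'$, then $a\notin I$.

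If no cut covers $a$, neither $x_a$ nor $y_a$ is ever removed. Then $a\notin I$ if the last cut empties $X'$, and $a\in I$ if it empties $Y'$. This proves the claim.

Halfspaces in dimension at most $m$ have VC dimension at most $m+1$. By Sauer's lemma [16], they select at most $(M+1)^{m+1}$ subsets of $M$ given points. One cut therefore has at most $B=2(M+1)^{q(m+1)}$ possible records. The claim gives $2^M-2\le2B^r$, and so

$$rq\ge\frac{M-2}{(m+2)\log_2(M+1)}.$$

Now $\ln M\ge D_1D_2/(3200\varepsilon^2)-\ln2$, while $\ln m\le D_1+D_2+4\ln(1/\varepsilon)$. The theorem follows for a sufficiently small absolute $\varepsilon_0$. ∎

Konno's cuts on these examples, and the cuts of both our algorithms, have $\ln q=o(D_1D_2/\varepsilon^2)$ as $\varepsilon\to0$, uniformly in $D_1$ and $D_2$. For such cuts the factor $1/q$ only changes $c_0$. Thus the exponent of Theorem 4.2 is optimal up to a constant factor.

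The same holds for Theorem 3.3 when only the number of variables is specified. Let $d$ be large, let $d^{-1/8}\le\varepsilon\le\varepsilon_0$, and take $D_1=D_2=\frac14\ln d$. The examples then have $m,n\le d$ and need $d^{\Omega(\ln d/\varepsilon^2)}$ cuts of any fixed polynomial order. Algorithm 1 solves every program (2.1) with $m,n\le d$ using $d^{O(\ln d/\varepsilon^2)}$ cuts.

The regions $X_I$ and $Y_I$ may have very many constraints. Theorem 5.2 therefore concerns bounds that, like ours, are independent of the number of constraints. It is not a lower bound in terms of input length.

## References

[1] Aaronson, S., Impagliazzo, R. and Moshkovitz, D. "AM with Multiple Merlins," arXiv:1401.6848, 2014.

[2] Abernethy, J., Agarwal, A., Bartlett, P.L. and Rakhlin, A. "A Stochastic View of Optimal Regret through Minimax Duality," Proceedings of COLT, 2009.

[3] Barman, S. "Approximating Nash Equilibria and Dense Subgraphs via an Approximate Version of Carathéodory's Theorem," arXiv:1406.2296, 2014.

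[4] Bernasconi, M., Castiglioni, M., Celli, A. and Farina, G. "A Unifying Framework for Quasi-Polynomial Optimization of Fixed-degree Polynomials," arXiv:2607.25693, 2026.

[5] Brandão, F.G.S.L. and Harrow, A.W. "Quantum de Finetti Theorems under Local Measurements with Applications," Proceedings of STOC, 2013.

[6] Brandão, F.G.S.L. and Harrow, A.W. "Estimating Operator Norms Using Covering Nets," arXiv:1509.05065, 2015.

[7] Frieze, A. and Kannan, R. "Quick Approximation to Matrices and Applications," Combinatorica, 19 (1999), 175-220.

[8] Golowich, N. "The Fine-Grained Complexity of Approximate Nash Equilibrium and Free Games," arXiv:2609.07136, 2026.

[9] Hoeffding, W. "Probability Inequalities for Sums of Bounded Random Variables," Journal of the American Statistical Association, 58 (1963), 13-30.

[10] Konno, H. "A Cutting Plane Algorithm for Solving Bilinear Programs," IIASA Research Memorandum RM-75-61, 1975; Mathematical Programming, 11 (1976), 14-27.

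[11] Lipton, R.J., Markakis, E. and Mehta, A. "Playing Large Games Using Simple Strategies," Proceedings of the ACM Conference on Electronic Commerce, 2003.

[12] Mathieu, C. and Schudy, W. "Yet Another Algorithm for Dense Max Cut: Go Greedy," Proceedings of SODA, 2008.

[13] Porembski, M. "Finitely Convergent Cutting Planes for Concave Minimization," Journal of Global Optimization, 20 (2001).

[14] Rahimian, H. and Mehrotra, S. "A Finitely Convergent Disjunctive Cutting Plane Algorithm for Bilinear Programming," Optimization Online, 2020.

[15] Rothvoß, T. "Some 0/1 Polytopes Need Exponential Size Extended Formulations," Mathematical Programming, 142 (2013), 255-268.

[16] Shalev-Shwartz, S. and Ben-David, S. Understanding Machine Learning: From Theory to Algorithms, Cambridge University Press, 2014.

[17] Sherali, H.D. and Shetty, C.M. "A Finitely Convergent Algorithm for Bilinear Programming Problems Using Polar Cuts and Disjunctive Face Cuts," Mathematical Programming, 19 (1980), 14-31.

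[18] Tuy, H. "Concave Programming under Linear Constraints," Soviet Mathematics, 5 (1964), 1437-1440.
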